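\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\td}{\mathbb{T}^d}
\newcommand{\rd}{\mathbb{R}^d}
\newcommand{\ptd}{\mathcal{P}(\td)}
\newcommand{\bx}{{\bar{x}}}
\newcommand{\by}{{\bar{y}}}
\newcommand{\bz}{{\bar{z}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sI}{\mathscr{I}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\sE}{\mathscr{E}}

\begin{document}
\title{Optimal-order lattice approximation of degenerate stochastic mean field type control systems on the torus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider mean field type control systems on the flat torus in which both the drift and the diffusion are controlled. The coefficients are bounded and Lipschitz continuous in the state and the distribution, and the diffusion may degenerate. On a lattice with step $h$, we construct a controlled mean field Markov chain, that is, a system of $h^{-d}$ ODEs. It has an enlarged control set and starts from an explicit initial vector. Each motion of the original system, once smoothed and sampled, is exactly a motion of the chain. Conversely, each strategy for the chain yields a control of the original system. As a result, the Hausdorff distance between the two bundles of motions in the Wasserstein metric is $O(h)$. No continuous reduction of the same dimension has a better worst-case order. The technique also applies to the discounted degenerate Bellman equation with Lipschitz data and a Lipschitz solution. For finitely many controls, a semidefinite program of size $O(h^{-d})$ gives the solution at any chosen point with error $O(h)$. The classical estimates for monotone schemes under such regularity have order at most $1/2$.

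\medskip\noindent\textbf{MSC Classification:} 49N80, 93B11, 93E20, 49M25, 65M15.
\end{abstract}

\section{Introduction}

A mean field type control system models a large population of cooperating agents, each of whom reacts to the distribution of the population. Its state is a probability measure. Any computation therefore begins with a finite dimensional substitute, and one wants to know how many equations a given accuracy requires. The Hausdorff distance between the bundles of motions is a natural measure of accuracy, because it does not refer to a particular cost.

For deterministic systems, this distance was estimated by Averboukh~\cite{Av23}, following his work on games~\cite{Av21}. He replaces the ODE of an agent with a continuous-time Markov chain. The mean velocity of the chain differs from the drift $b$ by at most $\varepsilon$, and its jumps have second moment at most $\varepsilon^2$ per unit time. For matching initial distributions, the bundles are then $O(\varepsilon)$ apart. On a lattice with step $h$, every jump has length at least $h$, so these hypotheses force $\varepsilon^2\geq h(\|b\|-\varepsilon)$. Thus the estimate has order $h^{1/2}$. This is the numerical diffusion familiar from the upwind scheme~\cite{DLV}.

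The problem is harder when the agents are subject to a controlled noise that may degenerate. Even without interaction, it contains the question of convergence rates for Markov chain approximations~\cite{KD} and monotone schemes for the Bellman equation. For Lipschitz data, Krylov~\cite{Kr05} obtained the order $h^{1/2}$ when the diffusion splits along a fixed finite set of directions. General diffusion matrices do not admit monotone consistent schemes on a fixed stencil~\cite{MW}, and the bounds for general monotone and semi-Lagrangian schemes in~\cite{BJ,DJ} are weaker. For recent convergence results on nonmonotone schemes, see~\cite{BC}.

Several other reductions are available. Particle approximations, for which optimal rates are studied in~\cite{Mu}, lead to stochastic control problems rather than to ODEs. Delarue and Martini~\cite{DM} truncate the Fourier series of the distribution and obtain polynomial rates for smooth convex costs. The duality approach of~\cite{FV,LHPT} leads to moment relaxations, whose rates in~\cite{KHJ,STL} concern deterministic problems with a differentiable value function. We know of no earlier estimate of order one, with $O(h^{-d})$ unknowns, for degenerate controlled diffusions with merely Lipschitz data.

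We prove such an estimate. The system lives on the torus, and its coefficients are bounded, continuous, and Lipschitz continuous in the state and the distribution. No ellipticity, convexity or alignment with the lattice is assumed. We construct a mean field Markov chain with $h^{-d}$ states whose transition rates are $O(h^{-2})$ and decay rapidly beyond distance $h$. Its bundle of motions is within $O(h)$ of the original one, and the optimal values of Lipschitz costs differ by $O(h)$ (Theorem~\ref{th:main}). Hence accuracy $\varepsilon$ requires $O(\varepsilon^{-d})$ ODEs, and this order cannot be lowered in the worst case (Proposition~\ref{prop:lower}). For the discounted Bellman equation with a Lipschitz solution, we obtain a convex program with $h^{-d}$ unknowns and error $O(h)$ (Theorem~\ref{th:Bellman}).

The construction has three ingredients. First, we discretize the generator by differences that are exact on trigonometric polynomials of degree of order $1/h$. They have coefficients of both signs. We make the rates nonnegative by adding jumps that are in detailed balance with the current distribution and so do not move it. This step uses the mean field format of~\cite{Av23}: the agents of the chain interact even if the original ones do not. Second, an agent may perturb the coefficients by $O(h)$ in the mean square. This is a form of Krylov's shaking of the coefficients~\cite{Kr00}, used here as a part of the scheme. It allows the chain to reproduce every smoothed motion exactly. Third, when the distribution becomes too concentrated, the chain switches to a maximum entropy closure in the sense of Levermore~\cite{Le}. An entropy estimate then keeps the rates bounded under every strategy. To return from the chain to the original system, we use control with a guide, an idea of Krasovskii and Subbotin~\cite{KS}.

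The result has the following limitations. The control set of the chain is larger than the original one. The initial vector is a prescribed discretization of the initial distribution. The Lipschitz constant of the rates with respect to the distribution depends on $h$ and is not estimated. Finally, we approximate distributions and costs; the paths of the chain need not be close to those of the diffusion.

Section~\ref{sect:notation} collects the notation, and Section~\ref{sect:system} describes the original system. The chain is built in Section~\ref{sect:chain}. Sections~\ref{sect:guide} and~\ref{sect:feedback} transfer controls in the two directions. The distance between the bundles is estimated in Section~\ref{sect:Hausdorff}. Section~\ref{sect:Bellman} treats the Bellman equation.

\section{General notation}\label{sect:notation}
\begin{itemize}
\item $\td\triangleq\rd/\mathbb{Z}^d$, and $|z|$ is the distance from $z\in\td$ to the origin. Functions on $\td$ are regarded as periodic functions on $\rd$. The Euclidean norm of a vector or a matrix is $\|\cdot\|$.
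\item $\mathcal{P}(X)$ is the set of Borel probabilities on $X$ with the narrow topology. The quadratic Wasserstein distance on $\ptd$ is $W_2$. A probability density is identified with its measure.
\item $\mathbb{V}\triangleq\rd\times\mathbb{R}^{d\times k}$ is the space of coefficients. For $c=(b',\sigma')\in\mathbb{V}$,
\[L^c\phi\triangleq\langle b',\nabla\phi\rangle+\tfrac12\operatorname{tr}(\sigma'\sigma'^{\top}\nabla^2\phi).\]
\item We fix a natural number $n$ and put $h\triangleq 1/(6n)$, $\cS\triangleq h\mathbb{Z}^d/\mathbb{Z}^d$. Sums over $\bx,\by,\bz$ run through $\cS$. The simplex of probability vectors on $\cS$ is $\Sigma$, and $\sI(\mu)\triangleq\sum_\bx\mu_\bx\delta_\bx$.
\item $\cT_l$ is the space of real trigonometric polynomials with frequencies in the open cube $(-l,l)^d$. We have
\begin{equation}\label{eq:quadrature}
h^d\sum_\bx p(\bx)=\int_{\td}p(x)dx,\qquad p\in\cT_{6n}.
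\end{equation}
\item The letter $C$ denotes constants that depend only on $d$ and the constants $T,R,C_f,C_\ell$ of Section~\ref{sect:system}. A constant $C_s$ may also depend on $s$. Neither depends on $h$.
\item $\omega_s(z)\triangleq(1+|z|/h)^{-s}$. For $s\geq0$, the triangle inequality gives
\begin{equation}\label{eq:Peetre}
\omega_s(z)\omega_s(y)\leq\omega_s(z-y)\leq\omega_s(z)\omega_{-s}(y).
\end{equation}
Moreover, $(h+|z|)^2\omega_{d+3}(z)=h^2\omega_{d+1}(z)$, and
\begin{equation}\label{eq:sums}
\sum_\bx\omega_{d+1}(y-\bx)\leq C,\qquad C^{-1}h^d\leq\int_{\td}\omega_{d+3}\leq\int_{\td}\omega_{d+1}\leq Ch^d.
\end{equation}
\end{itemize}

\section{Second-order mean field type control system}\label{sect:system}
An agent obeys the equation
\[dX(t)=b(t,X(t),m(t),u(t))dt+\sigma(t,X(t),m(t),u(t))dW(t),\qquad t\in[0,T],\]
where $m(t)$ is the law of $X(t)$ and $W$ is a $k$-dimensional Wiener process. We write $f\triangleq(b,\sigma):[0,T]\times\td\times\ptd\times U\to\mathbb{V}$. We also consider a running cost $\ell(t,x,m,u)$ and a terminal cost $g(m)$. The standing conditions are as follows.
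\begin{enumerate}[label=(C\arabic*)]
\item\label{c:first} $U$ is a compact metric space.
\item $f$ is continuous and takes values in the ball $\mathbb{B}\triangleq\{c\in\mathbb{V}:\|c\|\leq R\}$.
\item $\|f(t,x,m,u)-f(t,x',m',u)\|\leq C_f(|x-x'|+W_2(m,m'))$.
\item\label{c:last} $\ell$ is continuous. Both $\ell$ and $g$ are Lipschitz continuous in $(x,m)$ with a constant $C_\ell$.
\end{enumerate}

We use the usual relaxed formulation (see, e.g.,~\cite{La}).

\begin{definition}\label{def:process}
A control process is a pair $(X,\xi)$ on a filtered probability space with the following properties. The process $X$ is continuous, adapted and $\td$-valued, while $\xi$ is progressively measurable and $\mathcal{P}(U)$-valued. If $m(t)$ denotes the law of $X(t)$, then
\[\phi(X(t))-\int_0^t\int_U L^{f(s,X(s),m(s),u)}\phi(X(s))\xi(s,du)ds\]
is a martingale for each $\phi\in C^\infty(\td)$. The flow $m(\cdot)$ is called a motion.
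\end{definition}

The bundle $\mathcal{X}(m_0)$ is the set of motions with $m(0)=m_0$. When $\sigma=0$, it is the periodic version of the bundle in~\cite{Av23}. The cost of a control process is
\[\mathcal{J}(X,\xi)\triangleq g(m(T))+\mathbb{E}\int_0^T\int_U\ell(t,X(t),m(t),u)\xi(t,du)dt.\]

\section{Mean field Markov chain}\label{sect:chain}
We begin with kernels of de la Vall\'ee Poussin and Jackson type.

\begin{lemma}\label{lm:kernels}
There exist even functions $D_l\in\cT_{2l}$, $l\in\{n,2n\}$, and even probability densities $J\in\cT_n$, $K\in\cT_{2n}$, $H\triangleq J*K\in\cT_n$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $p\in\cT_l$, $x,y\in\td$, and $A$ is a differential operator with constant coefficients, then
\begin{equation}\label{eq:reproduce}
h^d\sum_\bz(AD_l)(x-\bz)p(\bz-y)=h^d\sum_\bz p(x-\bz)(AD_l)(\bz-y)=(Ap)(x-y).
\end{equation}
\item $\|\nabla D_l\|+\|\nabla^2D_l\|\leq C_sh^{-d-2}\omega_s$ for every $s\geq 0$.
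\item Both $h^dK$ and $h^dH$ lie between $C^{-1}\omega_{d+3}$ and $C\omega_{d+3}$.
\item The Fourier coefficients of $K$ do not vanish in $(-2n,2n)^d$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\vartheta\in C_c^\infty(\rd)$ be real and even, with inverse Fourier transform $\check\vartheta$. By the Poisson formula,
\[P_l(z)\triangleq\sum_{j\in\mathbb{Z}^d}\vartheta(j/l)e^{2\pi i\langle j,z\rangle}=l^d\sum_{j\in\mathbb{Z}^d}\check\vartheta(l(z+j)).\]
Since $\check\vartheta$ is a Schwartz function, $\|\nabla^aP_l\|\leq C_sh^{-d-a}\omega_s$ for $a=0,1,2$ and every $s\geq0$.

To obtain $D_l$, let $\vartheta$ equal $1$ on $[-1,1]^d$ and vanish outside $(-2,2)^d$. Then (ii) holds, and $D_l*p=p$ for $p\in\cT_l$. The summands in~\eqref{eq:reproduce} belong to $\cT_{3l}\subset\cT_{6n}$ as functions of $\bz$. Thus (i) follows from~\eqref{eq:quadrature}.

Next take $\vartheta=\gamma*\gamma$, where $\gamma$ is smooth, even, positive in $(-1/2,1/2)^d$, zero elsewhere, and $\int\gamma^2=1$. The resulting polynomial $J_l\in\cT_l$ is a probability density, and its Fourier coefficients are positive in $(-l,l)^d$. Its decay gives $\int J_l\omega_{-d-3}\leq C$. By Jensen's inequality, $\int J_l\omega_{d+3}\geq C^{-1}$. Hence, by~\eqref{eq:Peetre},
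\begin{equation}\label{eq:Jomega}
C^{-1}\omega_{d+3}\leq J_l*\omega_{d+3}\leq C\omega_{d+3}.
\end{equation}
Put $J\triangleq J_n$ and
\[K\triangleq(1-\tau)\frac{J_{2n}*\omega_{d+3}}{\int\omega_{d+3}}+\tau J_{2n},\qquad\tau\in[0,1/2].\]
Each Fourier coefficient in (iv) is affine in $\tau$ and nonzero at $\tau=1$. Therefore (iv) holds for all but finitely many $\tau$, and we fix such a value. Estimates~\eqref{eq:sums} and~\eqref{eq:Jomega} give (iii), first for $K$ and then for $H$.
\end{proof}

By~\eqref{eq:quadrature}, the weights $h^dK(y-\bx)$ sum to one over $\bx$, and so do the weights $h^dH(y-\bx)$. By (iii),
\begin{equation}\label{eq:second_moment}
h^d\sum_\bx(K+H)(y-\bx)|y-\bx|^2+\int_{\td}H(z)|z|^2dz\leq Ch^2.
\end{equation}
We discretize $m\in\ptd$ and smooth $\mu\in\Sigma$ by the rules
\[(\sP m)_\bx\triangleq h^d\int_{\td}H(y-\bx)m(dy),\qquad\rho_\mu(z)\triangleq\sum_\bx\mu_\bx H(z-\bx).\]
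The couplings contained in these formulas, together with~\eqref{eq:second_moment}, give
\begin{equation}\label{eq:close}
W_2(m,\sI(\sP m))\leq Ch,\qquad W_2(\rho_\mu,\sI(\mu))\leq Ch.
\end{equation}

For $\mu\in\Sigma$ with positive entries, the size of the perturbations allowed at $\bx$ is the number $r_\bx(\mu)>0$ defined by
\[r_\bx^2(\mu)\triangleq\frac{\Lambda h^2}{\mu_\bx}\sum_\bz\omega_{d+1}(\bx-\bz)\mu_\bz.\]

\begin{lemma}\label{lm:radius}
One can choose $\Lambda\geq1$, depending only on $d$ and $C_f$, so that, for every $m\in\ptd$, $\mu=\sP m$ and $\bx\in\cS$,
\begin{equation}\label{eq:radius}
h^d\int_{\td}\sup_{t,u}\|f(t,y,m,u)-f(t,\bx,\rho_\mu,u)\|^2H(y-\bx)m(dy)\leq\mu_\bx r^2_\bx(\mu).
\end{equation}
Moreover, $\sum_\bx\mu_\bx r_\bx^2(\mu)\leq Ch^2$ for every $\mu\in\Sigma$ with positive entries.
\end{lemma}
\begin{proof}
By~\eqref{eq:close}, the supremum is at most $C(h+|y-\bx|)^2$. Thus the left-hand side is at most $Ch^2\int\omega_{d+1}(y-\bx)m(dy)$. On the other hand, keeping only a lattice point nearest to $y$, we find
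\[h^d\sum_\bz\omega_{d+1}(\bx-\bz)H(y-\bz)\geq C^{-1}\omega_{d+1}(y-\bx).\]
Integration against $m$ proves~\eqref{eq:radius} for large $\Lambda$. The last claim follows from~\eqref{eq:sums}.
\end{proof}

We now define the entropy of a lattice vector. Let $\mathbb{L}$ and $\mathbb{A}$ consist of the restrictions to $\cS$ of polynomials from $\cT_{2n}$ whose values on $\cS$ sum to $0$ and to $1$, respectively. Put
\[\psi(y)\triangleq\big(h^dK(y-\bx)\big)_{\bx\in\cS}\in\mathbb{A}.\]
For $\theta\in\mathbb{L}$ and $\mu\in\mathbb{A}$, set
\[\phi_\theta(y)\triangleq\langle\theta,\psi(y)\rangle,\qquad F(\theta)\triangleq\log\int_{\td}e^{\phi_\theta},\qquad\sE(\mu)\triangleq\sup_{\theta\in\mathbb{L}}\big[\langle\theta,\mu\rangle-F(\theta)\big].\]
Finally, let $E_0\triangleq\log\max J$.

\begin{lemma}\label{lm:entropy}
The set $\mathcal{O}\triangleq\{\sE<\infty\}$ is open in $\mathbb{A}$. For each $\mu\in\mathcal{O}$, there is a unique $\theta(\mu)\in\mathbb{L}$ such that the density $\nu_\mu\triangleq\exp(\phi_{\theta(\mu)}-F(\theta(\mu)))$ satisfies
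\begin{equation}\label{eq:decode}
\mu=\int_{\td}\psi(y)\nu_\mu(y)dy.
\end{equation}
The functions $\theta(\cdot)$ and $\sE$ are smooth on $\mathcal{O}$, and $\nabla\sE=\theta(\cdot)$. The sublevel sets of $\sE$ are convex compact subsets of $\Sigma$. Furthermore, $\sE(\sP m)\leq E_0$ for every $m\in\ptd$.
\end{lemma}
\begin{proof}
Regarding $\theta$ as a polynomial, we have $\phi_\theta=K*\theta$. If $\theta\neq0$, this polynomial is not constant, by Lemma~\ref{lm:kernels}(iv). Hence it attains its maximum on a null set, and
\[F(s\theta)-s\max\phi_\theta\to-\infty,\qquad F(s\theta)/s\to\max\phi_\theta\qquad(s\to+\infty).\]
Let $\mu\in\mathcal{O}$. The first relation shows that $\langle\theta,\mu\rangle<\max\phi_\theta$ for all $\theta\neq0$. The second one then shows that the concave function $\langle\theta,\mu\rangle-F(\theta)$ tends to $-\infty$ along every ray from the origin. Thus it has a maximizer. Since both sides of~\eqref{eq:decode} lie in $\mathbb{A}$, this equality is exactly the condition for a maximizer.

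The second derivative of $F$ in a direction $\theta'\neq0$ is the variance of $\phi_{\theta'}$ under a positive density, so it is positive. Therefore $\theta\mapsto\int\psi e^{\phi_\theta-F(\theta)}$ is an injective local diffeomorphism from $\mathbb{L}$ to $\mathbb{A}$ with image $\mathcal{O}$. This gives the openness and the smoothness. The formula for $\nabla\sE$ follows by differentiation.

The function $\sE$ is convex and lower semicontinuous on $\mathbb{A}$, and $\mathcal{O}\subset\Sigma$ by~\eqref{eq:decode}. This proves the claim on sublevel sets. Lastly, $\sP m=\int\psi\nu$ for the density $\nu=J*m\leq\max J$. By Jensen's inequality,
\[\langle\theta,\sP m\rangle=\int\phi_\theta\nu\leq\log\int e^{\phi_\theta}\nu\leq F(\theta)+E_0.\qedhere\]
\end{proof}

The control set of the chain is
\[\mathbb{W}\triangleq\Big\{w\in\mathcal{P}(U\times\mathbb{V}):\int\|e\|^2w(d(u,e))\leq1\Big\}.\]
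It is convex, compact and metrizable, and it does not depend on $h$. An element of $\mathbb{W}$ is a relaxed control together with a normalized perturbation $e$ of the coefficients. Fix $u_0\in U$, and let $\Pi$ be the nearest point projection onto $\mathbb{B}$. Put
\[\kappa\triangleq R(1+dC_f),\qquad E_1\triangleq E_0+2+\frac{T\kappa^2}{2h^2},\qquad\mathcal{D}\triangleq\{\sE\leq E_1\}.\]
For $t\in[0,T]$, $\mu\in\mathcal{D}$ and $w\in\mathbb{W}$, the transition rates are defined in three steps.
\begin{enumerate}[label=(Q\arabic*)]
\item\label{q:control} \emph{Controlled regime.} Let $\eta^1_\bx\in\mathcal{P}(U\times\mathbb{B})$ be the image of $w$ under the map
\[(u,e)\mapsto\big(u,\Pi(f(t,\bx,\rho_\mu,u)+r_\bx(\mu)e)\big).\]
Put
\[G^1_{\bx,\by}\triangleq h^d\int(L^cD_n)(\bx-\by)\eta^1_\bx(d(u,c)).\]
\item \emph{Reserve regime.} By~\eqref{eq:decode}, $\mu_\bx^{-1}\psi_\bx(y)\nu_\mu(y)dy$ is a probability. Let $\eta^0_\bx$ be its image under $y\mapsto(u_0,f(t,y,\rho_\mu,u_0))$. Put
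\[G^0_{\bx,\by}\triangleq h^d\int\big((L^c+\tfrac{h^2}2\Delta)D_{2n}\big)(\bx-\by)\eta^0_\bx(d(u,c)).\]
\item \emph{Mixture and balanced jumps.} Let
\begin{gather*}
\chi(\mu)\triangleq\min\{1,(E_0+1-\sE(\mu))^+\},\\
\beta(z)\triangleq h^d\max_{c\in\mathbb{B}}\big[|L^cD_n(z)|+|(L^c+\tfrac{h^2}2\Delta)D_{2n}(z)|\big].
\end{gather*}
For $\by\neq\bx$, put
\[Q_{\bx,\by}(t,\mu,w)\triangleq\chi(\mu)G^1_{\bx,\by}+(1-\chi(\mu))G^0_{\bx,\by}+\beta(\bx-\by)\Big(1+\frac{\mu_\by}{\mu_\bx}\Big).\]
The diagonal entries make the row sums zero.
\end{enumerate}
For $\mu\notin\mathcal{D}$, we evaluate $Q$ at the point of $\mathcal{D}$ nearest to $\mu$. Note that a row of $Q$ depends on $w$ only through the mean drift and the mean diffusion matrix of $\eta^1_\bx$.

\begin{definition}
A feedback strategy is a family $\zeta=(\zeta_\bx)_{\bx\in\cS}$ of measurable functions $\zeta_\bx:[0,T]\to\mathbb{W}$. The corresponding motion of the chain solves the Kolmogorov equation
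\begin{equation}\label{eq:Kolmogorov}
\frac{d}{dt}\mu_\by(t)=\sum_\bx\mu_\bx(t)Q_{\bx,\by}(t,\mu(t),\zeta_\bx(t)),\qquad\mu(0)=\mu_0.
\end{equation}
\end{definition}

Along a motion in $\mathcal{D}$, the row $\bx$ is always evaluated at $(t,\mu(t),\zeta_\bx(t))$. We write $\chi(t)\triangleq\chi(\mu(t))$ and
\[\eta_\bx(t)\triangleq\chi(t)\eta^1_\bx+(1-\chi(t))\eta^0_\bx,\qquad A_\bx(t)\triangleq\int L^c\,\eta_\bx(t,d(u,c))+\frac{h^2}2(1-\chi(t))\Delta.\]
The cost of the strategy is
\[\mathcal{J}_Q(\zeta)\triangleq g(\sI(\mu(T)))+\int_0^T\sum_\bx\mu_\bx(t)\int\ell(t,\bx,\sI(\mu(t)),u)\eta_\bx(t,d(u,c))dt.\]

\begin{proposition}\label{prop:chain}
The matrix $Q$ is continuous, and it is Lipschitz continuous in $\mu$ uniformly in $(t,w)$, with a constant depending on $h$. For $\by\neq\bx$ and every $s\geq0$,
\begin{equation}\label{eq:rates}
0\leq Q_{\bx,\by}(t,\mu,w)\leq C_sh^{-2}\omega_s(\bx-\by).
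\end{equation}
Let $\mu_0=\sP m_0$. Then, for every feedback strategy, equation~\eqref{eq:Kolmogorov} has a unique solution. It stays in $\mathcal{D}$ and satisfies, for a.e.\ $t$,
\begin{gather}
\frac{d}{dt}\sum_\bx\mu_\bx(t)p(\bx)=\sum_\bx\mu_\bx(t)(A_\bx(t)p)(\bx),\qquad p\in\cT_n,\label{eq:moments}\\
\sum_\bx\mu_\bx(t)\int\|c-f(t,\bx,\rho_{\mu(t)},u)\|^2\eta_\bx(t,d(u,c))\leq Ch^2.\label{eq:deviation}
\end{gather}
\end{proposition}
\begin{proof}
\emph{Rates.} By~\eqref{eq:decode}, Lemma~\ref{lm:kernels}(iii) and~\eqref{eq:Peetre}, each $\mu\in\mathcal{D}$ satisfies
\[\mu_\bx\geq h^d\min K>0,\qquad\mu_\by/\mu_\bx\leq C\omega_{-d-3}(\bx-\by).\]
Also, $|G^i_{\bx,\by}|\leq\beta(\bx-\by)\leq C_sh^{-2}\omega_s(\bx-\by)$ for every $s$. This gives~\eqref{eq:rates}.

The functions $r_\bx(\mu)$, $\nu_\mu$, $\chi(\mu)$ and $\mu_\by/\mu_\bx$ are Lipschitz continuous on the convex compact set $\mathcal{D}$. So is $\mu\mapsto\rho_\mu$ in the metric $W_2$. Indeed, $\rho_\mu\geq\min H>0$, and one can apply the Benamou--Brenier formula to the segment from $\rho_\mu$ to $\rho_{\mu'}$ with the flux $\nabla\Delta^{-1}(\rho_\mu-\rho_{\mu'})$. Since projections onto convex sets are nonexpansive and $\int\|e\|dw\leq1$, the matrix $Q$ is Lipschitz continuous in $\mu$. It is jointly continuous because the integrands are bounded and continuous. Hence~\eqref{eq:Kolmogorov} has at most one solution.

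\emph{The vector field.} Let $\mu\in\mathcal{D}$. The rows of $G^0$ and $G^1$ sum to zero, by~\eqref{eq:reproduce} with $p=1$. The function $\beta$ is even, because $D_l$ is even and $\mathbb{B}$ is invariant under $(b',\sigma')\mapsto(-b',\sigma')$. Thus the flux $\beta(\bx-\by)(\mu_\bx+\mu_\by)$ of the balanced jumps is symmetric in $\bx,\by$, and
\begin{equation}\label{eq:field}
\mu Q=\chi(\mu)\,\mu G^1+(1-\chi(\mu))\,\mu G^0.
\end{equation}
Since $D_n\in\cT_{2n}$, every row of $G^1$ belongs to $\mathbb{L}$. Denote $A^y\triangleq L^{f(t,y,\rho_\mu,u_0)}+\frac{h^2}2\Delta$. Formula~\eqref{eq:reproduce} with $l=2n$ and $p=K$ gives
\begin{equation}\label{eq:closure}
(\mu G^0)_\by=\int_{\td}h^{2d}\sum_\bx K(y-\bx)(A^yD_{2n})(\bx-\by)\nu_\mu(y)dy=\int_{\td}(A^y\psi_\by)(y)\nu_\mu(y)dy.
\end{equation}
The derivatives of $\psi$ take values in $\mathbb{L}$, so $\mu G^0\in\mathbb{L}$. Therefore the field~\eqref{eq:field} is tangent to $\mathbb{A}$. Consequently,~\eqref{eq:Kolmogorov} has a maximal solution in the relatively open set $\{\sE<E_1\}\subset\mathbb{A}$.

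\emph{Entropy estimate.} At times when $\sE(\mu(t))>E_0+1$, we have $\chi(t)=0$. Put $\phi\triangleq\phi_{\theta(\mu(t))}$ and $\nu\triangleq\nu_{\mu(t)}$. Let $b$ and $a\triangleq\sigma\sigma^\top$ be evaluated at $(t,y,\rho_{\mu(t)},u_0)$. These coefficients are Lipschitz continuous in $y$, and $\|b-\frac12\operatorname{div}a\|\leq\kappa$ a.e. We use~\eqref{eq:closure} and integrate by parts, noting that $\nabla\nu=\nu\nabla\phi$. For almost all such times,
\begin{align*}
\frac{d}{dt}\sE(\mu(t))&=\int_{\td}(A^y\phi)(y)\nu(y)dy\\
&=\int_{\td}\Big[\langle b-\tfrac12\operatorname{div}a,\nabla\phi\rangle-\tfrac12\langle(a+h^2I)\nabla\phi,\nabla\phi\rangle\Big]\nu\,dy\leq\frac{\kappa^2}{2h^2}.
\end{align*}
Since $\sE(\mu_0)\leq E_0$, the solution remains in the compact set $\{\sE\leq E_1-1\}$. Hence it exists on all of $[0,T]$.

Equality~\eqref{eq:moments} follows from~\eqref{eq:field} and~\eqref{eq:reproduce}. Finally, the left-hand side of~\eqref{eq:deviation} is at most
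\[\sum_\bx\mu_\bx r_\bx^2(\mu)+C_f^2\int_{\td}\sum_\bx\psi_\bx(y)|y-\bx|^2\nu_\mu(y)dy,\qquad\mu=\mu(t).\]
By Lemma~\ref{lm:radius} and~\eqref{eq:second_moment}, this does not exceed $Ch^2$.
\end{proof}

\section{Control with a guide for the second-order system}\label{sect:guide}
Let $m_0\in\ptd$, and let $\mu(\cdot)$ be the motion produced from $\sP m_0$ by a feedback strategy $\zeta$. Put
\[\rho(t)\triangleq\rho_{\mu(t)},\qquad p_\bx(t,z)\triangleq\frac{\mu_\bx(t)H(z-\bx)}{\rho(t,z)}.\]
The functions $p_\bx$ sum to one. Since $H>0$, both $p_\bx$ and $\sqrt{p_\bx}$ are smooth in $z$, with derivatives bounded uniformly in $t$. We build a control process in three steps, solving the equations in $\rd$.
\begin{enumerate}[label=(D\arabic*)]
\item\label{d:first} Choose bounded random vectors $X(0),Y(0)$ whose projections to $\td$ have the laws $m_0,\rho(0)$ and for which $\mathbb{E}\|X(0)-Y(0)\|^2=W_2^2(m_0,\rho(0))$. For each $\bx$, let $N_\bx$ be an $\mathbb{R}^k$-valued Gaussian white noise on $[0,T]\times U\times\mathbb{B}$ with the deterministic intensity $\eta_\bx(t,d(u,c))dt$ (see~\cite{Wa}). Let $W'$ be a $d$-dimensional Wiener process. The initial pair and all these noises are independent.
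\item The guide $Y$ solves, with $c=(b',\sigma')$,
\begin{align*}
dY={}&\sum_\bx p_\bx(t,Y)\int b'\,\eta_\bx(t,d(u,c))dt\\
&+\sum_\bx\sqrt{p_\bx(t,Y)}\int\sigma'N_\bx(dt,d(u,c))+h\sqrt{1-\chi(t)}\,dW'.
\end{align*}
\item\label{d:last} The agent copies the control and the noises $N_\bx$ of the guide:
\begin{align*}
dX={}&\sum_\bx p_\bx(t,Y)\int b(t,X,m(t),u)\eta_\bx(t,d(u,c))dt\\
&+\sum_\bx\sqrt{p_\bx(t,Y)}\int\sigma(t,X,m(t),u)N_\bx(dt,d(u,c)).
\end{align*}
Here $m(t)$ is the law of $X(t)$ on $\td$. We put $\xi(t,du)\triangleq\sum_\bx p_\bx(t,Y(t))\eta_\bx(t,du\times\mathbb{B})$.
\end{enumerate}
The equation for $Y$ has bounded Lipschitz coefficients. Once $Y$ is known, the same is true of the McKean--Vlasov equation for $X$. Thus Picard iteration gives unique strong solutions. By the It\^o formula, $(X,\xi)$, with $X$ projected to $\td$, is a control process.

\begin{theorem}\label{th:guide}
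Under conditions~\ref{c:first}--\ref{c:last}, the control process given by~\ref{d:first}--\ref{d:last} satisfies
\[\sup_{t\in[0,T]}W_2(m(t),\sI(\mu(t)))+|\mathcal{J}(X,\xi)-\mathcal{J}_Q(\zeta)|\leq Ch.\]
\end{theorem}

\begin{lemma}\label{lm:law}
The law of $Y(t)$ on $\td$ is $\rho(t)$.
\end{lemma}
\begin{proof}
The generator of $Y$ is $\mathcal{A}_t\phi(z)\triangleq\sum_\bx p_\bx(t,z)(A_\bx(t)\phi)(z)$. Let $\phi\in C^\infty(\td)$. We apply~\eqref{eq:moments} to $H*\phi\in\cT_n$. Since $A_\bx(t)$ has constant coefficients, it commutes with the convolution. Therefore
\begin{equation}\label{eq:FP}
\frac{d}{dt}\int_{\td}\phi\,\rho(t)=\sum_\bx\mu_\bx(t)\int_{\td}H(z-\bx)(A_\bx(t)\phi)(z)dz=\int_{\td}(\mathcal{A}_t\phi)\rho(t).
\end{equation}
Thus $\rho(\cdot)$ solves the Fokker--Planck equation of $Y$ exactly.

We conclude by duality. Fix $t$, and let $v(s,z)$ be the expectation of $\phi(Y(t))$ when $Y(s)=z$. The guide is driven by finitely many continuous Gaussian martingales, and its coefficients have bounded spatial derivatives of all orders. By the differentiability of stochastic flows~\cite{Ku}, $v$ has bounded spatial derivatives of all orders. The Markov property and the It\^o formula then give
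\[v(s,\cdot)=\phi+\int_s^t\mathcal{A}_{s'}v(s',\cdot)ds'.\]
By~\eqref{eq:FP}, $\int v(s,\cdot)\rho(s)$ does not depend on $s$. Hence $\int\phi\,\rho(t)=\int v(0,\cdot)\rho(0)=\mathbb{E}\phi(Y(t))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:guide}]
Lemma~\ref{lm:law} and~\eqref{eq:second_moment} give
\begin{equation}\label{eq:posterior}
\mathbb{E}\,p_\bx(t,Y(t))=\mu_\bx(t),\qquad\mathbb{E}\sum_\bx p_\bx(t,Y(t))|Y(t)-\bx|^2=\int_{\td}H(z)|z|^2dz\leq Ch^2.
\end{equation}
Put $Z\triangleq X-Y$. By the It\^o formula and Young's inequality,
\[\frac{d}{dt}\mathbb{E}\|Z\|^2\leq\mathbb{E}\|Z\|^2+\mathbb{E}\sum_\bx p_\bx(t,Y)\int\|f(t,X,m(t),u)-c\|^2\eta_\bx(t,d(u,c))+dh^2.\]
Furthermore,
\[\|f(t,X,m(t),u)-c\|\leq C_f\big(\|Z\|+|Y-\bx|+W_2(m(t),\rho(t))\big)+\|f(t,\bx,\rho(t),u)-c\|,\]
and $W_2^2(m(t),\rho(t))\leq\mathbb{E}\|Z(t)\|^2$. Using~\eqref{eq:posterior} and~\eqref{eq:deviation}, we obtain
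\[\frac{d}{dt}\mathbb{E}\|Z\|^2\leq C\,\mathbb{E}\|Z\|^2+Ch^2.\]
By~\eqref{eq:close}, $\mathbb{E}\|Z(0)\|^2\leq Ch^2$. Gronwall's inequality yields $\mathbb{E}\|Z(t)\|^2\leq Ch^2$ on $[0,T]$. Together with~\eqref{eq:close}, this bounds the Wasserstein distance and the difference of the terminal costs.

By the first relation in~\eqref{eq:posterior}, the running costs at time $t$ differ by at most
\[C_\ell\,\mathbb{E}\sum_\bx p_\bx(t,Y)\big(\|Z\|+|Y-\bx|+W_2(m(t),\sI(\mu(t)))\big)\leq Ch.\qedhere\]
\end{proof}

\section{Feedback strategies for the Markov chain}\label{sect:feedback}
Now let $(X,\xi)$ be a control process with motion $m(\cdot)\in\mathcal{X}(m_0)$. Put $\mu(t)\triangleq\sP m(t)$. We define a strategy in two steps.
\begin{enumerate}[label=(M\arabic*)]
\item\label{m:first} Let $\pi(t)\triangleq\mathbb{E}[\delta_{X(t)}\otimes\xi(t)]$ be the joint distribution of the state and the control. Split it among the lattice points by introducing the probabilities
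\[\pi_\bx(t,d(y,u))\triangleq\frac{h^dH(y-\bx)}{\mu_\bx(t)}\pi(t,d(y,u)).\]
\item\label{m:last} Let $\zeta_\bx(t)$ be the image of $\pi_\bx(t)$ under the map
\[(y,u)\mapsto\Big(u,\frac{f(t,y,m(t),u)-f(t,\bx,\rho_{\mu(t)},u)}{r_\bx(\mu(t))}\Big).\]
\end{enumerate}

\begin{theorem}\label{th:feedback}
Under conditions~\ref{c:first}--\ref{c:last}, rules~\ref{m:first},~\ref{m:last} define a feedback strategy. The motion that it produces from $\sP m_0$ is exactly $\mu(\cdot)=\sP m(\cdot)$. Moreover,
\[\sup_{t\in[0,T]}W_2(m(t),\sI(\mu(t)))+|\mathcal{J}(X,\xi)-\mathcal{J}_Q(\zeta)|\leq Ch.\]
\end{theorem}
\begin{proof}
The functions $\zeta_\bx$ are measurable, and $\zeta_\bx(t)\in\mathbb{W}$ by~\eqref{eq:radius}. By Lemma~\ref{lm:entropy}, $\sE(\mu(t))\leq E_0$. Thus $\mu(t)\in\mathcal{D}$ and $\chi(\mu(t))=1$. Since $f$ takes values in $\mathbb{B}$, the projection in~\ref{q:control} has no effect. Hence $\eta^1_\bx$ is the image of $\pi_\bx(t)$ under $(y,u)\mapsto(u,f(t,y,m(t),u))$.

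We take expectations in Definition~\ref{def:process} with $\phi=h^dH(\cdot-\by)$, and then use~\eqref{eq:reproduce} with $l=n$ and $p=H$. It follows that $\mu(\cdot)$ is absolutely continuous and, for a.e.\ $t$,
\begin{align*}
\frac{d}{dt}\mu_\by(t)&=h^d\int\big(L^{f(t,y,m(t),u)}H\big)(y-\by)\pi(t,d(y,u))\\
&=h^{2d}\int\sum_\bx H(y-\bx)\big(L^{f(t,y,m(t),u)}D_n\big)(\bx-\by)\pi(t,d(y,u))\\
&=\sum_\bx\mu_\bx(t)G^1_{\bx,\by}.
\end{align*}
By~\eqref{eq:field}, this is equation~\eqref{eq:Kolmogorov}.

Estimate~\eqref{eq:close} bounds the Wasserstein distance and the difference of the terminal costs. The running costs at time $t$ differ by at most
\[C_\ell\int_{\td}h^d\sum_\bx H(y-\bx)\big(|y-\bx|+W_2(m(t),\sI(\mu(t)))\big)m(t,dy)\leq Ch.\qedhere\]
\end{proof}

\section{Hausdorff distance between the bundles}\label{sect:Hausdorff}
Let $\mathcal{X}_Q(\mu_0)$ be the set of flows $\sI(\mu(\cdot))$, where $\mu(\cdot)$ solves~\eqref{eq:Kolmogorov} for some feedback strategy. We denote by $\mathbb{H}$ the Hausdorff distance between sets of flows induced by the metric $\sup_{t\in[0,T]}W_2(m(t),m'(t))$.

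\begin{theorem}\label{th:main}
Assume~\ref{c:first}--\ref{c:last}, and let $h=1/(6n)$. Consider the mean field Markov chain of Section~\ref{sect:chain}, which has $h^{-d}$ states and the control set $\mathbb{W}$. For every $m_0\in\ptd$,
\[\mathbb{H}\big(\mathcal{X}(m_0),\mathcal{X}_Q(\sP m_0)\big)\leq Ch,\qquad\Big|\inf_{(X,\xi)}\mathcal{J}(X,\xi)-\inf_\zeta\mathcal{J}_Q(\zeta)\Big|\leq Ch,\]
where the two systems start from $m_0$ and $\sP m_0$. Rules~\ref{d:first}--\ref{d:last} turn each $\delta$-optimal feedback strategy into a $(\delta+Ch)$-optimal control process. The constant $C$ depends only on $d,T,R,C_f,C_\ell$.
\end{theorem}
\begin{proof}
Theorem~\ref{th:guide} assigns a control process to each strategy, and Theorem~\ref{th:feedback} assigns a strategy to each control process. Each assignment changes the flow and the cost by at most $Ch$. All three claims follow.
\end{proof}

If $U$ is a single point, then $\mathcal{X}(m_0)$ consists of the marginal flow of a McKean--Vlasov diffusion. Fixing the strategy $\zeta_\bx\equiv\delta_{(u_0,0)}$, we get a closed system of ODEs that preserves mass and positivity. It approximates this flow with order one in $W_2$ for every initial probability.

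The order in Theorem~\ref{th:main} is optimal even among reductions that are not Markov chains. The argument is the standard one for nonlinear widths~\cite{DHM}.

\begin{proposition}\label{prop:lower}
Let $\mathscr{R}:\ptd\to\mathbb{R}^N$ be continuous. Suppose that a nonempty set of flows $\mathcal{Y}(v)$ is assigned to each $v\in\mathbb{R}^N$. Then
\[\sup_{m_0\in\ptd}\mathbb{H}\big(\mathcal{X}(m_0),\mathcal{Y}(\mathscr{R}m_0)\big)\geq\frac{N^{-1/d}}{12}.\]
\end{proposition}
\begin{proof}
The uniform grid with $\lceil(N+2)^{1/d}\rceil\leq6N^{1/d}$ points per side contains $N+2$ points at mutual distances at least $N^{-1/d}/6$. The signed measures $\alpha$ on these points with total mass $0$ and total variation $2$ form an $N$-dimensional sphere. The map $\alpha\mapsto\mathscr{R}\alpha^+-\mathscr{R}\alpha^-$ is odd and continuous. By the Borsuk--Ulam theorem, it vanishes at some $\alpha$. The probabilities $\alpha^\pm$ have disjoint supports, so $W_2(\alpha^+,\alpha^-)\geq N^{-1/d}/6$. The initial value of any flow from $\mathcal{Y}(\mathscr{R}\alpha^+)=\mathcal{Y}(\mathscr{R}\alpha^-)$ is at least half this distance from one of them.
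\end{proof}

This proof uses only the initial time. For $f=0$, which conditions~\ref{c:first}--\ref{c:last} allow, the same bound holds at every time.

\section{Degenerate Bellman equation}\label{sect:Bellman}
In the absence of interaction, the method has a dual form that needs neither the entropy nor the balanced jumps. Let $f$ and $\ell$ depend only on $(x,u)$, and let $\lambda>0$. Consider the equation
\begin{equation}\label{eq:Bellman}
\lambda V(x)=\min_{u\in U}\big[\ell(x,u)+L^{f(x,u)}V(x)\big],\qquad x\in\td.
\end{equation}
Its viscosity solution~\cite{CIL} is the value of the discounted control problem. We assume that $V$ is Lipschitz continuous with a constant $C_V$. This is automatic if $\lambda>C_f+C_f^2/2$, as one sees by using the same control and noise from two initial points. In this section, $C$ may also depend on $\lambda$ and $C_V$.

For $\varphi\in\mathbb{R}^{\cS}$, put
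\[\widetilde\varphi(x)\triangleq h^d\sum_\by D_n(x-\by)\varphi_\by,\qquad\widehat\varphi(x)\triangleq h^d\sum_\by H(x-\by)\varphi_\by.\]
We call $\varphi$ feasible if, for all $\bx\in\cS$, $u\in U$ and $c\in\mathbb{V}$,
\begin{equation}\label{eq:feasible}
\lambda\varphi_\bx\leq\ell(\bx,u)+L^c\widetilde\varphi(\bx)+\frac1{2h}\|c-f(\bx,u)\|^2.
\end{equation}
For fixed $(\bx,u)$, this says that a quadratic polynomial in $c$, with coefficients affine in $\varphi$, is nonnegative. That is one linear matrix inequality of order $d(k+1)+1$. Thus, if $U$ is finite and $m\in\ptd$, then
\[V_h(m)\triangleq\sup\Big\{\int_{\td}\widehat\varphi\,dm:\ \varphi\text{ is feasible}\Big\}\]
is the value of a semidefinite program with $h^{-d}$ unknowns and $|U|h^{-d}$ blocks of fixed order. It uses the data only at the lattice points.

\begin{theorem}\label{th:Bellman}
Assume~\ref{c:first}--\ref{c:last}, and let $V$ be a Lipschitz continuous viscosity solution of~\eqref{eq:Bellman}. Every feasible $\varphi$ satisfies $\widehat\varphi\leq V+Ch$ on $\td$, and some feasible $\varphi$ satisfies $\widehat\varphi\geq V-Ch$ on $\td$. Consequently, $|V_h(m)-\int V\,dm|\leq Ch$ for all $m\in\ptd$. In particular,
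\[\sup_{x\in\td}|V_h(\delta_x)-V(x)|\leq Ch.\]
\end{theorem}
\begin{proof}
Let $\varphi$ be feasible, and fix $y\in\td$, $u\in U$. We take $c=f(y,u)$ in~\eqref{eq:feasible}, multiply by $h^dH(y-\bx)$ and sum over $\bx$. By~\eqref{eq:reproduce} and~\eqref{eq:second_moment},
\[\lambda\widehat\varphi(y)\leq\ell(y,u)+L^{f(y,u)}\widehat\varphi(y)+Ch.\]
At a minimum point $y$ of $V-\widehat\varphi$, the supersolution property now gives $\lambda V(y)\geq\lambda\widehat\varphi(y)-Ch$. This proves the first claim.

For the second claim, we use the sup-convolution (see~\cite{CIL})
\[\overline V(x)\triangleq\max_{y\in\rd}\Big[V(y)-\frac{\|x-y\|^2}{4h}\Big].\]
It is periodic and semiconvex, and $\overline V\geq V$. Every maximizer satisfies $\|y-x\|\leq4C_Vh$. By Alexandrov's theorem, $\overline V$ has a second-order expansion at a.e.\ $x$. Fix such a point, with gradient $p$, Hessian $M$ and maximizer $y$. Then $p=(y-x)/(2h)$ and $I+2hM\geq0$. For $\delta>0$, put $M_\delta\triangleq M+\delta I$ and consider the quadratic form
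\[q(z)\triangleq\min_{z'\in\rd}\Big[\tfrac12\langle M_\delta z',z'\rangle+\frac{\|z'-z\|^2}{4h}\Big].\]
The minimum is attained at $z'=(I+2hM_\delta)^{-1}z$. For small $z$ and this $z'$,
\[V(y+z)\leq\overline V(x+z')+\frac{\|y-x+z-z'\|^2}{4h}\leq V(y)+\langle p,z\rangle+q(z).\]
Let $\sigma_j$ be the columns of $\sigma$. The subsolution property gives, for every $u\in U$,
\[\lambda\overline V(x)\leq\lambda V(y)\leq\ell(y,u)+\langle b(y,u),p\rangle+\sum_{j=1}^kq(\sigma_j(y,u)).\]
Take any $c=(b',\sigma')\in\mathbb{V}$. We bound $q(\sigma_j(y,u))$ by choosing $z'=\sigma'_j$, use the inequality
\[\langle b(y,u)-b',p\rangle\leq\frac{\|b(y,u)-b'\|^2}{4h}+h\|p\|^2,\]
and let $\delta\to0$. Since $\|p\|\leq2C_V$, this yields
\[\lambda\overline V(x)\leq\ell(y,u)+L^c\overline V(x)+\frac1{4h}\|c-f(y,u)\|^2+Ch.\]
For any $\bx\in\cS$, we have $|y-\bx|\leq|x-\bx|+4C_Vh$ and
\[\|c-f(y,u)\|^2\leq2\|c-f(\bx,u)\|^2+2C_f^2|y-\bx|^2.\]
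Hence, for a.e.\ $x$ and all $\bx,u,c$,
\[\lambda\overline V(x)\leq\ell(\bx,u)+L^c\overline V(x)+\frac1{2h}\|c-f(\bx,u)\|^2+C\Big(h+\frac{|x-\bx|^2}h\Big).\]
We integrate this against $H(\bx-x)dx$. The distributional Hessian of a semiconvex function dominates its a.e.\ Hessian. Therefore the integral of $L^c\overline V$ is at most $L^c(H*\overline V)(\bx)$. By~\eqref{eq:second_moment},
\[\lambda(H*\overline V)(\bx)\leq\ell(\bx,u)+L^c(H*\overline V)(\bx)+\frac1{2h}\|c-f(\bx,u)\|^2+C'h,\]
where $C'$ does not depend on $h,\bx,u,c$.

Let $\varphi$ be the restriction to $\cS$ of $H*\overline V-C'h/\lambda\in\cT_n$. By~\eqref{eq:reproduce}, $\widetilde\varphi$ coincides with this polynomial, so $\varphi$ is feasible. Finally, by~\eqref{eq:quadrature},~\eqref{eq:second_moment} and the Lipschitz continuity of $V$,
\[\widehat\varphi=H*H*\overline V-C'h/\lambda\geq H*H*V-C'h/\lambda\geq V-Ch.\qedhere\]
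\end{proof}

A single program also approximates the whole solution in $L^1$. Take $m$ to be the Lebesgue measure, and let $\varphi$ be feasible and within $h$ of optimal. Then $\widehat\varphi\leq V+Ch$ and $\int\widehat\varphi\geq\int V-Ch$, so $\|\widehat\varphi-V\|_{L^1(\td)}\leq Ch$.

\end{document}
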